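\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ws}{\bar\omega_*}
\newcommand{\efa}{\epsilon_{\mathrm{FA}}}

\title{A Short Analysis of a Target-Based Actor-Critic Algorithm\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barakat, Bianchi and Lehmann proved asymptotic and finite-time guarantees for an actor-critic algorithm with a target variable, assuming bounded iterates. This paper gives a short, self-contained proof of these guarantees. We measure the critic error in the Euclidean norm and the target error in the norm of the feature covariance. A weighted sum of the two one-step inequalities then has negative drift, and the finite-time bound follows from one summation, without separating the two critic timescales. The Markovian noise telescopes up to a martingale and a small remainder. Two of the original assumptions, one error term and all logarithmic factors disappear. As a by-product, the sample complexity improves from $O(\epsilon^{-3}\ln^3(1/\epsilon))$ to $O(\epsilon^{-5/2})$.
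\end{abstract}

\section{INTRODUCTION}

An actor-critic algorithm improves a policy parameter $\theta_t$ with the help of a value estimate, parameterized by $\omega_t$. In deep reinforcement learning, the critic often bootstraps from a running average $\bar\omega_t$ of its own parameters, called the target variable \cite{lillicrap}. Barakat, Bianchi and Lehmann \cite{bbl} analyzed such an algorithm with linear function approximation (FA) and Markovian sampling. They showed that the critic tracks the temporal difference (TD) solution $\ws(\theta_t)$. They also showed that, up to an FA error, the actor finds an $\epsilon$-stationary point within $O(\epsilon^{-3}\ln^3(1/\epsilon))$ samples.

Their proof treats the timescales in turn. It compares $\omega_t$ with the equilibrium for a frozen target, compares $\bar\omega_t$ with a reduced recursion, and carries the first rate into the second. The noise is controlled by three comparisons with auxiliary Markov chains over a mixing window. A separate analysis by the ordinary differential equation (ODE) method gives the almost sure results.

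Our argument starts from the errors $u=\omega-\ws(\theta)$ and $v=\bar\omega-\ws(\theta)$. Let $\|\cdot\|_\theta$ be the norm of the feature covariance, $\gamma$ the discount factor, and $\beta_t,\xi_t$ the stepsizes of the critic and the target. Up to noise and small terms, the one-step increments satisfy
\[
\frac{\Delta\|u\|^2}{\beta_t}\le\gamma\|v\|_\theta^2-\|u\|_\theta^2,
\qquad
\frac{\Delta\|v\|_\theta^2}{\xi_t}\le\|u\|_\theta^2-\|v\|_\theta^2 .
\]
The norms on the left differ precisely so that those on the right agree. The first inequality plus $\frac{1+\gamma}2$ times the second has right-hand side $-\frac{1-\gamma}2(\|u\|_\theta^2+\|v\|_\theta^2)$, and summing over $t$ gives the critic rate. A third inequality handles the actor.

In this way we recover the critic and actor theorems of \cite{bbl}, both finite-time and asymptotic. As in the proofs of \cite{bbl}, the bounds in plain expectation use a deterministic bound on the critic iterates. Remark~\ref{rem:stab} explains this point and what holds without such a bound. The proofs are in the appendix. They rely only on the policy gradient theorem and textbook facts on martingales and finite Markov chains. The finite-time results need only Appendices~\ref{app:common} and~\ref{app:finite}.

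\section{RELATED WORK}

\noindent\textbf{Asymptotic results.}
Lee and He \cite{leehe} treat the critic and its target as one linear system, for a fixed policy, independent samples and proportional stepsizes. Lee \cite{lee26} studies the joint dynamics for linear Q-learning through spectral conditions. The use of the covariance as a Lyapunov matrix comes from \cite[Sec.~A.1.2]{bbl}, where it shows that the reduced ODE is stable. That section also contains a version of our inequality \eqref{eq:key}, adapted from Tsitsiklis and Van Roy \cite{tvr}. The finite-time part of \cite{bbl} works in the Euclidean norm instead, at the price of an extra assumption. The last step of our asymptotic actor proof is that of Konda and Tsitsiklis \cite{kt}, and Lemma~\ref{lem:series} uses the perturbed test function idea of \cite{ky}.

\medskip\noindent\textbf{Finite-time analysis.}
Dividing by the stepsize and summing by parts follows Wu et al.\ \cite{wu}, who obtain $\tilde O(\epsilon^{-5/2})$ samples for two timescales without a target. Single timescale methods without a target reach $\tilde O(\epsilon^{-2})$ \cite{og,cz}. Apart from \cite{bbl}, the closest work is that of Saxena et al.\ \cite{saxena}, on a different, average reward algorithm with a regularized critic. They also center both critic variables at one point, bound their cumulative Euclidean errors in terms of each other, and reach the exponent $5/2$. The Poisson equation is a classical tool for Markovian noise \cite{bmp}, used for finite-time bounds in \cite{karimi}, among others. Hu, Chen and Huang \cite{hu} remove logarithmic factors from target-free bounds using the restart kernel, which is also what makes our Poisson equation explicit.

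What we add is the pairing of the two norms in a single drift inequality, and the short proof that results. We know of no other proof of the theorems of \cite{bbl}. Table~\ref{tab} compares the two finite-time arguments.

\begin{table}[ht]
\centering
\caption{The two finite-time proofs.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & \cite{bbl} & This paper\\
\midrule
Intermediate rate for a frozen target & yes & no\\
Auxiliary chains and mixing assumption & yes & no\\
$\bar G(\theta)^{-1}G(\theta)$ assumed positive definite & yes & no\\
Separation $\xi_t/\beta_t\to0$ required & yes & no\\
Sample complexity & $O(\epsilon^{-3}\ln^3(1/\epsilon))$ & $O(\epsilon^{-5/2})$\\
\bottomrule
\end{tabular}
\end{table}

\section{PRELIMINARIES}

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_D^2=x^\top Dx$, and $\one$ for the vector of ones. Functions on a finite set are column vectors.

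\subsection{Markov decision process and problem formulation}

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The transition kernel is $p$, the initial law is $\rho$, and $\gamma\in(0,1)$. Rewards lie in a fixed bounded interval, and their mean given the past and the current pair $(s,a)$ is $R(s,a)$. For a policy $\pi_\theta$, $\theta\in\R^d$, put $P_\theta(s,s')=\sum_a\pi_\theta(a|s)p(s'|s,a)$ and $R_\theta(s)=\sum_a\pi_\theta(a|s)R(s,a)$. The value functions and the objective to be maximized are
\[
V_\theta=(I-\gamma P_\theta)^{-1}R_\theta,\qquad
Q_\theta(s,a)=R(s,a)+\gamma\sum_{s'}p(s'|s,a)V_\theta(s'),\qquad
J(\theta)=\rho^\top V_\theta .
\]
The discounted occupancy measures are
\[
d_\theta^\top=(1-\gamma)\rho^\top(I-\gamma P_\theta)^{-1},\qquad \mu_\theta(s,a)=d_\theta(s)\pi_\theta(a|s).
\]
Let $\tilde p=\gamma p+(1-\gamma)\rho$ be the restart kernel and $\tilde P_\theta=\gamma P_\theta+(1-\gamma)\one\rho^\top$. The definition of $d_\theta$ gives
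\begin{equation}\label{eq:inv}
d_\theta^\top\tilde P_\theta=d_\theta^\top,\qquad\text{hence}\qquad \gamma\, d_\theta^\top P_\theta\le d_\theta^\top\ \text{ entrywise}.
\end{equation}

\subsection{Policy gradient framework}

\begin{assumption}\label{a:pi}
For each $(s,a)$, the map $\theta\mapsto\pi_\theta(a|s)$ is positive, continuously differentiable and Lipschitz, and $\psi_\theta(s,a)=\nabla\ln\pi_\theta(a|s)$ is bounded and Lipschitz in $\theta$.
\end{assumption}

Under this assumption $\sum_a\pi_\theta(a|s)\psi_\theta(s,a)=0$, and the policy gradient theorem \cite{sutton} states that
\begin{equation}\label{eq:pg}
\nabla J(\theta)=\frac1{1-\gamma}\sum_{s,a}\mu_\theta(s,a)\,Q_\theta(s,a)\,\psi_\theta(s,a).
\end{equation}

\section{TARGET-BASED ACTOR-CRITIC ALGORITHM}

We study Algorithm~1 of \cite{bbl} unchanged. Each state has a feature vector $\phi(s)\in\R^m$, and $\Phi$ is the matrix with rows $\phi(s)^\top$. Fix $\theta_0,\omega_0,\bar\omega_0$, let $\tilde S_0$ have any law, and choose positive deterministic stepsizes $\alpha_t,\beta_t,\xi_t$. At time $t$, draw $\tilde A_t\sim\pi_{\theta_t}(\cdot|\tilde S_t)$ and $S_{t+1}\sim p(\cdot|\tilde S_t,\tilde A_t)$, observe the reward $R_{t+1}$, and set
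\begin{align*}
\delta_{t+1}&=R_{t+1}+\gamma\phi(S_{t+1})^\top\omega_t-\phi(\tilde S_t)^\top\omega_t,\\
\bar\delta_{t+1}&=R_{t+1}+\gamma\phi(S_{t+1})^\top\bar\omega_t-\phi(\tilde S_t)^\top\omega_t,\\
\theta_{t+1}&=\theta_t+\tfrac{\alpha_t}{1-\gamma}\,\delta_{t+1}\psi_{\theta_t}(\tilde S_t,\tilde A_t)&&\text{(actor)},\\
\omega_{t+1}&=\omega_t+\beta_t\bar\delta_{t+1}\phi(\tilde S_t)&&\text{(critic)},\\
\bar\omega_{t+1}&=\bar\omega_t+\xi_t(\omega_{t+1}-\bar\omega_t)&&\text{(target)}.
\end{align*}
An independent coin then sets $\tilde S_{t+1}=S_{t+1}$ with probability $\gamma$. Otherwise $\tilde S_{t+1}$ is a fresh draw from $\rho$. Let $\mathcal F_t$ be the history just before $\tilde A_t$ is drawn. Given $\mathcal F_t$, the state $\tilde S_{t+1}$ has law $\tilde P_{\theta_t}(\tilde S_t,\cdot)$.

\section{CONVERGENCE ANALYSIS}\label{sec:as}

The assumptions below are those of \cite{bbl}, except that we do not require $(\theta_t)$ to be bounded. Let $\tilde K_\theta(s',a'|s,a)=\tilde p(s'|s,a)\pi_\theta(a'|s')$.

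\begin{assumption}\label{a:erg}
Each matrix in the closure of $\{\tilde K_\theta:\theta\in\R^d\}$ is irreducible and aperiodic.
\end{assumption}

\begin{assumption}[stepsizes]\label{a:step}
Each of $(\alpha_t),(\beta_t),(\xi_t)$ is square summable but not summable. Moreover $\alpha_t/\xi_t\to0$ and $\xi_t/\beta_t\to0$.
\end{assumption}

\begin{assumption}[stability]\label{a:stab}
Almost surely, $\sup_t\|\omega_t\|<\infty$.
\end{assumption}

\subsection{Critic analysis}

\begin{assumption}[features]\label{a:feat}
The columns of $\Phi$ are linearly independent.
\end{assumption}

With $D_\theta=\operatorname{diag}(d_\theta)$, define
\[
\bar G(\theta)=\Phi^\top D_\theta\Phi,\quad B(\theta)=\gamma\Phi^\top D_\theta P_\theta\Phi,\quad G(\theta)=\bar G(\theta)-B(\theta),\quad h(\theta)=\Phi^\top D_\theta R_\theta,
\]
and $\|w\|_\theta^2=w^\top\bar G(\theta)w$.

\begin{proposition}\label{prop:alg}
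Under Assumptions~\ref{a:pi}, \ref{a:erg} and~\ref{a:feat}, there is $\lambda>0$ such that, for all $\theta\in\R^d$ and $u,v\in\R^m$, we have $\|u\|_\theta^2\ge\lambda\|u\|^2$ and
\begin{equation}\label{eq:key}
2u^\top\big(B(\theta)v-\bar G(\theta)u\big)\le\gamma\|v\|_\theta^2-\|u\|_\theta^2 .
\end{equation}
The TD solution $\ws(\theta)=G(\theta)^{-1}h(\theta)$ is well defined, bounded and Lipschitz in $\theta$.
\end{proposition}

Let $T_\theta V=R_\theta+\gamma P_\theta V$ be the Bellman operator, and $\Pi_\theta=\Phi\bar G(\theta)^{-1}\Phi^\top D_\theta$ the projection on the span of the features.

\begin{theorem}\label{th:critic}
Under Assumptions~\ref{a:pi} to~\ref{a:feat}, the sequences $\omega_t-\ws(\theta_t)$, $\bar\omega_t-\ws(\theta_t)$ and $\Pi_{\theta_t}T_{\theta_t}(\Phi\omega_t)-\Phi\omega_t$ tend to zero almost surely.
\end{theorem}

\subsection{Actor analysis}

Let $\hat Q_\theta(s,a)=R(s,a)+\gamma\sum_{s'}p(s'|s,a)\phi(s')^\top\ws(\theta)$. The bias caused by FA is
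\[
b(\theta)=\frac1{1-\gamma}\sum_{s,a}\mu_\theta(s,a)\big(\hat Q_\theta(s,a)-Q_\theta(s,a)\big)\psi_\theta(s,a).
\]

\begin{theorem}\label{th:actor}
Under Assumptions~\ref{a:pi} to~\ref{a:feat}, almost surely $\liminf_t\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|\big)\le0$.
\end{theorem}

\section{FINITE-TIME ANALYSIS}\label{sec:ft}

In place of Assumption~\ref{a:step}, we now take any $c_1,c_2,c_3>0$ and
\begin{equation}\label{eq:poly}
\alpha_t=\frac{c_1}{(1+t)^\alpha},\qquad\xi_t=\frac{c_2}{(1+t)^\xi},\qquad\beta_t=\frac{c_3}{(1+t)^\beta},\qquad0<\beta\le\xi<\alpha<1 .
\end{equation}
This contains the range $\beta<\xi$ of \cite{bbl}. For $L>0$, put
\[
\Omega_L=\{\sup\nolimits_t\|\omega_t\|\le L\},\qquad \E_L[X]=\E[X\,1_{\Omega_L}].
\]
The results hold for every $L$, with constants that may depend on $L$ but not on $T$.

\subsection{Critic analysis}

\begin{theorem}\label{th:crate}
Under Assumptions~\ref{a:pi}, \ref{a:erg} and~\ref{a:feat}, with the stepsizes \eqref{eq:poly}, for all $T\ge1$,
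\[
\frac1T\sum_{t=1}^T\E_L\big[\|\omega_t-\ws(\theta_t)\|^2+\|\bar\omega_t-\ws(\theta_t)\|^2\big]
=O\Big(\frac1{T^{1-\xi}}+\frac1{T^\beta}+\frac1{T^{2(\alpha-\xi)}}\Big).
\]
\end{theorem}

The bound in \cite[Sec.~6.1]{bbl} has an additional term $T^{-2(\xi-\beta)}$ and a factor $\ln T$ on $T^{-\beta}$.

\subsection{Actor analysis}

\begin{assumption}\label{a:fa}
For all $\theta$, $\|V_\theta-\Phi\ws(\theta)\|_{D_\theta}\le\efa$.
\end{assumption}

\begin{theorem}\label{th:arate}
Under the hypotheses of Theorem~\ref{th:crate} and Assumption~\ref{a:fa}, for all $T\ge1$,
\[
\frac1T\sum_{t=1}^T\E_L\|\nabla J(\theta_t)\|^2
=O\Big(\frac1{T^{1-\alpha}}+\frac1{T^\alpha}+\frac1T\sum_{t=1}^T\E_L\|\omega_t-\ws(\theta_t)\|^2+\min(\efa,\efa^2)\Big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Under the same hypotheses,
\[
\frac1T\sum_{t=1}^T\E_L\|\nabla J(\theta_t)\|^2=O\Big(\frac1{T^{1-\alpha}}+\frac1{T^\beta}+\frac1{T^{2(\alpha-\xi)}}+\efa\Big).
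\]
Hence $\min_{t\le T}\E_L\|\nabla J(\theta_t)\|^2\le\epsilon+O(\efa)$ after $T=O(\epsilon^{-3})$ samples for the exponents $(\alpha,\xi,\beta)=(\frac23,\frac12,\frac13)$ of \cite{bbl}, and after $T=O(\epsilon^{-5/2})$ samples for $(\frac35,\frac25,\frac25)$.
\end{corollary}

\begin{remark}[stability]\label{rem:stab}
The stability assumption of \cite{bbl} is worded as an almost sure bound, but the finite-time proofs there use it as a deterministic constant. See, for instance, the term $2C\beta_t^2$ and the estimate of $I_1(T)$ in \cite[Sec.~B.1.1]{bbl}. This is the case $\mathbb P(\Omega_L)=1$ for some $L$. Then $\E_L=\E$, and the three statements above imply those of \cite[Sec.~6]{bbl}.

If the bound in Assumption~\ref{a:stab} is only an almost surely finite random variable, neither that proof nor ours controls the unrestricted expectation. Our statements still apply on the events $\Omega_L$, whose probabilities tend to one. The three displayed bounds then also hold almost surely without expectations, for $T\ge2$, with random constants and an added term $\sqrt{\ln T/T}$ (Appendix~\ref{app:end}). For $\beta<\xi$, this term is absorbed by the rates of \cite{bbl}.
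\end{remark}

\section{CONCLUSION AND FUTURE WORK}

With a suitable norm for each, the critic and its target satisfy one drift inequality. For $\xi=\beta$, the resulting exponent $5/2$ is that of the target-free two timescales analysis \cite{wu}. The loss from $5/2$ to $3$ in \cite{bbl} is therefore not forced by the target variable. We have not tried to reach $\epsilon^{-2}$ by moving the actor to the same timescale, nor to prove that the unmodified algorithm is stable.

\appendix

\section{Estimates common to both analyses}\label{app:common}

Call a function \emph{regular} if it is bounded and Lipschitz. Sums and products of regular functions are regular. So is the inverse of a regular matrix function when that inverse is bounded, because $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$. The entries of $(I-\gamma P_\theta)^{-1}$ lie in $[0,\frac1{1-\gamma}]$. By Assumption~\ref{a:pi} this matrix is therefore regular in $\theta$. So are $V_\theta,Q_\theta,J,d_\theta,\bar G,B,h$ and, by \eqref{eq:pg}, $\nabla J$.

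\subsection{Proof of Prop.~\ref{prop:alg}}

By \eqref{eq:inv}, $\mu_\theta$ is invariant for $\tilde K_\theta$. If $d_{\theta_k}(s)\to0$ along some sequence, a limit point of $(\tilde K_{\theta_k},\mu_{\theta_k})$ is an irreducible matrix with an invariant law that vanishes somewhere. This is impossible, so $\inf_{\theta,s}d_\theta(s)>0$. Assumption~\ref{a:feat} then provides $\lambda$.

Next let $U=\Phi u$ and $W=\Phi v$. By $2xy\le x^2+y^2$ and \eqref{eq:inv},
\[
2u^\top B(\theta)v\le\sum_{s,s'}d_\theta(s)P_\theta(s,s')\big(U(s)^2+\gamma^2W(s')^2\big)\le\|u\|_\theta^2+\gamma\|v\|_\theta^2 ,
\]
which is \eqref{eq:key}. Taking $v=u$ gives $2u^\top G(\theta)u\ge(1-\gamma)\lambda\|u\|^2$. Thus $G^{-1}$ exists and is bounded, and $\ws$ is regular.\qed

\subsection{Conventions}

Fix $L$. From now on, pathwise estimates are made on $\Omega_L$. The constants $C$, and those in $O(\cdot)$, are deterministic and independent of $t$ and $T$.

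Under either Assumption~\ref{a:step} or \eqref{eq:poly}, we have $\alpha_t=O(\xi_t)$, $\xi_t=O(\beta_t)$ and $\beta_t\to0$. After a deterministic time $\xi_t\le1$, so that $\bar\omega_{t+1}$ is a convex combination of $\bar\omega_t$ and $\omega_{t+1}$. Hence, for some deterministic $L'$, the iterate $x_t=(\theta_t,\omega_t,\bar\omega_t)$ stays in $\mathcal X=\{(\theta,\omega,\bar\omega):\|\omega\|,\|\bar\omega\|\le L'\}$. The update rules then give
\begin{equation}\label{eq:incr}
\theta_{t+1}-\theta_t=O(\alpha_t),\qquad\bar\omega_{t+1}-\bar\omega_t=O(\xi_t),\qquad\omega_{t+1}-\omega_t=O(\beta_t).
\end{equation}

A \emph{statistic} is a sequence $X_t=F(x_t,\tilde S_t,\tilde A_t,S_{t+1},R_{t+1})$, where $F$ is affine in the reward, with coefficients regular in $x\in\mathcal X$. Then $\E[X_t|\mathcal F_t]=f(x_t,\tilde S_t)$, where
\[
f(x,s)=\sum_{a,s'}\pi_\theta(a|s)p(s'|s,a)F(x,s,a,s',R(s,a))
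\]
is regular on $\mathcal X$. Put $\bar f(x)=d_\theta^\top f(x,\cdot)$. We call $\bar f(x_t)$ the \emph{stationary mean} of the statistic and $N_t=X_t-\bar f(x_t)$ its \emph{noise}.

\subsection{Three one-step inequalities}

Write $\|\cdot\|_t=\|\cdot\|_{\theta_t}$ and
\[
u_t=\omega_t-\ws(\theta_t),\qquad v_t=\bar\omega_t-\ws(\theta_t),\qquad e_t=(\|u_t\|^2+\|v_t\|^2)^{1/2}=O(1).
\]
Since $h=(\bar G-B)\ws$, the stationary mean of the critic direction $\bar\delta_{t+1}\phi(\tilde S_t)$ is
\begin{equation}\label{eq:g}
g_t=h(\theta_t)+B(\theta_t)\bar\omega_t-\bar G(\theta_t)\omega_t=B(\theta_t)v_t-\bar G(\theta_t)u_t .
\end{equation}

\begin{lemma}\label{lem:step}
There are two statistics, the second depending on $x_t$ only through $\theta_t$, whose noises $N_t$ and $N_t'$ satisfy
\begin{align}
\frac{\|u_{t+1}\|^2-\|u_t\|^2}{\beta_t}&\le\gamma\|v_t\|_t^2-\|u_t\|_t^2+N_t+C\Big(\beta_t+\frac{\alpha_t}{\xi_t}e_t\Big),\label{eq:u}\\
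\frac{\|v_{t+1}\|_{t+1}^2-\|v_t\|_t^2}{\xi_t}&\le\|u_t\|_t^2-\|v_t\|_t^2+C\Big(\beta_t+\frac{\alpha_t}{\xi_t}e_t\Big),\label{eq:v}\\
\frac{J(\theta_{t+1})-J(\theta_t)}{\alpha_t}&\ge\|\nabla J(\theta_t)\|\big(\|\nabla J(\theta_t)\|-\|b(\theta_t)\|-C\|u_t\|\big)+N'_t-C\alpha_t.\label{eq:J}
\end{align}
\end{lemma}

\begin{proof}
\emph{Critic.} As $\ws$ is Lipschitz, $u_{t+1}-u_t=\beta_t\bar\delta_{t+1}\phi(\tilde S_t)+O(\alpha_t)$. Hence
\[
\|u_{t+1}\|^2-\|u_t\|^2=\beta_tX_t+O(\alpha_te_t+\beta_t^2),\qquad X_t=2\bar\delta_{t+1}u_t^\top\phi(\tilde S_t).
\]
The statistic $X_t$ has stationary mean $2u_t^\top g_t$, which is at most $\gamma\|v_t\|_t^2-\|u_t\|_t^2$ by \eqref{eq:key}. Since $1/\beta_t=O(1/\xi_t)$, this proves \eqref{eq:u}.

\emph{Target.} Likewise $v_{t+1}-v_t=\xi_t(u_t-v_t)+O(\alpha_t+\xi_t\beta_t)$, which is $O(\xi_t)$. Thus
\begin{align*}
\|v_{t+1}\|_{t+1}^2&=v_t^\top\bar G(\theta_{t+1})\big(v_t+2(v_{t+1}-v_t)\big)+O(\xi_t^2)\\
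&=\|v_t\|_t^2+2\xi_t\,v_t^\top\bar G(\theta_t)(u_t-v_t)+O(\alpha_te_t+\xi_t\beta_t),
\end{align*}
where we used $\bar G(\theta_{t+1})=\bar G(\theta_t)+O(\alpha_t)$. Now $2v_t^\top\bar G(\theta_t)u_t\le\|u_t\|_t^2+\|v_t\|_t^2$ gives \eqref{eq:v}.

\emph{Actor.} Let $\delta^*_{t+1}$ be $\delta_{t+1}$ with $\ws(\theta_t)$ in place of $\omega_t$, so that $\delta_{t+1}=\delta^*_{t+1}+O(\|u_t\|)$. Since $\nabla J$ is Lipschitz,
\[
\frac{J(\theta_{t+1})-J(\theta_t)}{\alpha_t}\ge X'_t-C\|\nabla J(\theta_t)\|\,\|u_t\|-C\alpha_t,\qquad
X'_t=\frac{\delta^*_{t+1}}{1-\gamma}\nabla J(\theta_t)^\top\psi_{\theta_t}(\tilde S_t,\tilde A_t).
\]
Given $\mathcal F_t$ and $\tilde A_t$, the mean of $\delta^*_{t+1}$ is $\hat Q_{\theta_t}(\tilde S_t,\tilde A_t)-\phi(\tilde S_t)^\top\ws(\theta_t)$. The second term does not depend on the action, so it vanishes when averaged against $\psi_{\theta_t}$. By \eqref{eq:pg}, the stationary mean of $X'_t$ is therefore $\nabla J(\theta_t)^\top(\nabla J(\theta_t)+b(\theta_t))$. The Cauchy--Schwarz inequality gives \eqref{eq:J}.
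\end{proof}

\section{Proofs for Sec.~\ref{sec:as}: asymptotic convergence}

By Assumption~\ref{a:stab}, it suffices to argue almost surely on $\Omega_L$ for each integer $L$. The first lemma allows for stepsizes that are not monotone.

\begin{lemma}\label{lem:series}
Under Assumption~\ref{a:step}, let $N_t$ be the noise of a statistic and let $a_t\ge0$ be deterministic and square summable. Then $\sum_ta_tN_t$ converges almost surely on $\Omega_L$.
\end{lemma}

\begin{proof}
Let $f_k(x,\cdot)=\tilde P_\theta^k\big(f(x,\cdot)-\bar f(x)\one\big)$. By induction, this vector differs from $\gamma^kP_\theta^kf(x,\cdot)$ by a multiple of $\one$. Its $d_\theta$-mean is zero by \eqref{eq:inv}. So it equals $\gamma^k(I-\one d_\theta^\top)P_\theta^kf(x,\cdot)$. Since $P_\theta^k$ is stochastic and $Ck$-Lipschitz, the supremum and Lipschitz constant of $f_k$ on $\mathcal X$ are $O((k+1)\gamma^k)$. Those of $q_t=\sum_{k\ge0}a_{t+k}f_k$ are then $O(\hat a_t)$, where $\hat a_t=\sum_{k\ge0}(k+1)\gamma^ka_{t+k}$. The sequence $(\hat a_t)$ is square summable, by the triangle inequality in $\ell^2$.

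As $q_t-\tilde P_\theta q_{t+1}=a_tf_0$, the variables
\[
\Delta_t=1_{\{x_t\in\mathcal X\}}\big(a_tN_t+q_{t+1}(x_t,\tilde S_{t+1})-q_t(x_t,\tilde S_t)\big)
\]
are martingale differences of size $O(\hat a_t+\hat a_{t+1})$. Their partial sums are bounded in $L^2$, so they converge almost surely. On $\Omega_L$,
\[
a_tN_t=\Delta_t+q_t(x_t,\tilde S_t)-q_{t+1}(x_{t+1},\tilde S_{t+1})+O(\hat a_{t+1}\beta_t).
\]
The middle terms telescope and tend to zero, and the last term is summable.
\end{proof}

\begin{lemma}\label{lem:rec}
Let $z_t\ge0$ satisfy $z_{t+1}\le(1-a_t)z_t+o(a_t)+\eta_t$, where $0<a_t\to0$, $\sum a_t=\infty$ and $\sum\eta_t$ converges. Then $z_t\to0$.
\end{lemma}

\begin{proof}
Let $y_t=z_t+\sum_{k\ge t}\eta_k=z_t+o(1)$. Then $y_{t+1}\le(1-a_t)y_t+o(a_t)$. For each $\varepsilon>0$, eventually $y_{t+1}-\varepsilon\le(1-a_t)(y_t-\varepsilon)$, so $\limsup y_t\le\varepsilon$.
\end{proof}

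\subsection{Proof of Th.~\ref{th:critic}: critic analysis}

By \eqref{eq:incr} and \eqref{eq:g}, $g_{t+1}=g_t-\beta_t\bar\delta_{t+1}\bar G(\theta_t)\phi(\tilde S_t)+O(\xi_t)$. The statistic $-2\bar\delta_{t+1}g_t^\top\bar G(\theta_t)\phi(\tilde S_t)$ has stationary mean $-2\|g_t\|_t^2$. Calling its noise $N''_t$, we get
\[
\|g_{t+1}\|^2\le(1-2\lambda\beta_t)\|g_t\|^2+O(\xi_t+\beta_t^2)+\beta_tN''_t .
\]
The two lemmas give $g_t\to0$. By \eqref{eq:key}, it follows that $\|u_t\|_t^2\le\gamma\|v_t\|_t^2+o(1)$. Inserting this in \eqref{eq:v} yields
\[
\|v_{t+1}\|_{t+1}^2\le\big(1-(1-\gamma)\xi_t\big)\|v_t\|_t^2+o(\xi_t).
\]
So $v_t\to0$ by Lemma~\ref{lem:rec}, and then $u_t\to0$. Finally, $\Pi_{\theta_t}T_{\theta_t}(\Phi\omega_t)-\Phi\omega_t=-\Phi\bar G(\theta_t)^{-1}G(\theta_t)u_t\to0$.\qed

\subsection{Proof of Th.~\ref{th:actor}: actor analysis}

Almost surely on $\Omega_L$, $u_t\to0$ and $\sum\alpha_tN'_t$ converges. Suppose that on such a path the lower limit exceeds some $\varepsilon>0$. Then \eqref{eq:J} gives $J(\theta_{t+1})-J(\theta_t)\ge\varepsilon^2\alpha_t+\alpha_tN'_t-C\alpha_t^2$ for all large $t$. Summing gives $J(\theta_t)\to\infty$, whereas $J$ is bounded.\qed

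\section{Proofs for Sec.~\ref{sec:ft}: finite-time analysis}\label{app:finite}

We sum the inequalities of Lemma~\ref{lem:step}. All sums run over $1\le t\le T$ unless marked otherwise. If $|z_t|\le Z$ and $(a_t)$ is positive and nonincreasing, then
\begin{equation}\label{eq:abel}
\Big|\sum\frac{z_{t+1}-z_t}{a_t}\Big|=\Big|\frac{z_{T+1}}{a_T}-\frac{z_1}{a_1}-\sum_{t=2}^Tz_t\Big(\frac1{a_t}-\frac1{a_{t-1}}\Big)\Big|\le\frac{2Z}{a_T}.
\end{equation}
This bounds the left-hand sides. The next lemma bounds the noise.

\begin{lemma}\label{lem:noise}
The noise of a statistic satisfies $\E_L\big|\sum N_t\big|\le C\big(\sqrt T+\sum\beta_t\big)$. If the statistic depends on $x_t$ only through $\theta_t$, then $\beta_t$ can be replaced by $\alpha_t$.
\end{lemma}

\begin{proof}
Let $q(x,\cdot)=(I-\gamma P_\theta)^{-1}f(x,\cdot)$, the discounted value function of the reward $f(x,\cdot)$. It is regular on $\mathcal X$. By the definitions of $\tilde P_\theta$ and $d_\theta$,
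\[
q-\tilde P_\theta q=f-(1-\gamma)(\rho^\top q)\one=f-\bar f\,\one .
\]
Hence $\Delta_t=1_{\{x_t\in\mathcal X\}}\big(N_t+q(x_t,\tilde S_{t+1})-q(x_t,\tilde S_t)\big)$ satisfies $\E[\Delta_t|\mathcal F_t]=0$. It is $\mathcal F_{t+1}$-measurable and bounded by $C$ on the whole probability space, so $\E|\sum\Delta_t|\le C\sqrt T$ by orthogonality. On $\Omega_L$, \eqref{eq:incr} gives
\[
N_t=\Delta_t+q(x_t,\tilde S_t)-q(x_{t+1},\tilde S_{t+1})+O(\beta_t),
\]
and the middle terms telescope. If $f$ depends on $x$ only through $\theta$, so does $q$, and the remainder is $O(\alpha_t)$.
\end{proof}

\subsection{Proof of Th.~\ref{th:crate}: critic analysis}

Add \eqref{eq:u} to $\frac{1+\gamma}2$ times \eqref{eq:v}. The quadratic terms on the right add up to
\[
-\tfrac{1-\gamma}2\big(\|u_t\|_t^2+\|v_t\|_t^2\big)\le-2\kappa e_t^2,\qquad\kappa=\tfrac14(1-\gamma)\lambda .
\]
By Young's inequality, the term $Ce_t\alpha_t/\xi_t$ is at most $\kappa e_t^2+O(\alpha_t^2/\xi_t^2)$. Summing and using \eqref{eq:abel}, we obtain on $\Omega_L$
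\begin{equation}\label{eq:csum}
\kappa\sum e_t^2\le\frac C{\xi_T}+\sum N_t+C\sum\Big(\beta_t+\frac{\alpha_t^2}{\xi_t^2}\Big).
\end{equation}
We have $\sum\beta_t=O(T^{1-\beta})$ and $\sum\alpha_t^2/\xi_t^2=O(T^{1-2(\alpha-\xi)}+\ln T)$. Lemma~\ref{lem:noise} therefore gives
\[
\sum\E_L[e_t^2]=O\big(T^\xi+T^{1-\beta}+T^{1-2(\alpha-\xi)}+\sqrt T\big).
\]
Since $\xi+(1-\beta)\ge1$, one of the first two terms dominates $\sqrt T$. Divide by $T$.\qed

\subsection{Proof of Th.~\ref{th:arate}: actor analysis}

Let $W_\theta(s)=|\phi(s)^\top\ws(\theta)-V_\theta(s)|$. By the definition of $b$, \eqref{eq:inv} and Jensen's inequality,
\[
\|b(\theta)\|\le C\gamma\,d_\theta^\top P_\theta W_\theta\le C\,d_\theta^\top W_\theta\le C\efa .
\]
As $b$ is also bounded, $\|b(\theta)\|^2\le C\min(\efa,\efa^2)$. Apply $y(y-z)\ge\frac12(y^2-z^2)$ in \eqref{eq:J}, with $y=\|\nabla J(\theta_t)\|$ and $z=\|b(\theta_t)\|+C\|u_t\|$. Summing and using \eqref{eq:abel}, we obtain on $\Omega_L$
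\begin{equation}\label{eq:asum}
\frac12\sum\|\nabla J(\theta_t)\|^2\le\frac C{\alpha_T}-\sum N'_t+C\sum\big(\alpha_t+\|u_t\|^2+\min(\efa,\efa^2)\big).
\end{equation}
By Lemma~\ref{lem:noise}, $\E_L|\sum N'_t|=O(\sqrt T+T^{1-\alpha})=O(T^\alpha+T^{1-\alpha})$. Take $\E_L$ and divide by $T$.\qed

\subsection{Proof of Cor.~\ref{cor} and of the almost sure bounds in Remark~\ref{rem:stab}}\label{app:end}

Insert Theorem~\ref{th:crate} in Theorem~\ref{th:arate}, and use $T^{\xi-1}\le T^{\alpha-1}$ and $T^{-\alpha}\le T^{-\beta}$. The three remaining powers of $T$ all equal $T^{-1/3}$ for the first choice of exponents, and $T^{-2/5}$ for the second. This proves the corollary.

For the remark, note that \eqref{eq:csum} and \eqref{eq:asum} hold pathwise. Expectations were used only to bound the martingale $\sum\Delta_t$ of Lemma~\ref{lem:noise}. Its increments are bounded by $C$, so the Azuma--Hoeffding inequality gives $\mathbb P(|\sum\Delta_t|>2C\sqrt{T\ln T})\le2T^{-2}$. By the Borel--Cantelli lemma, almost surely this event occurs for only finitely many $T$. The bounds thus hold almost surely on each $\Omega_L$, with the added term $\sqrt{\ln T/T}$. Under Assumption~\ref{a:stab}, the union of these events over integers $L$ has probability one.\qed

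\end{document}
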